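# Ginibre Spacing Ratios in Non-Normal Spin Chains with a Generic Quasi-Local Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that complex spacing ratios follow the Ginibre law in a class of many-body systems with fixed local dimension and exponentially decaying interactions. The bulk is any bounded finite-range spin chain whose generator is extensively non-normal. It may be integrable or strongly disordered. To one end we attach a complex Gaussian term of arbitrarily small strength, whose components decay exponentially with their range. If the decay rate is below a positive constant set by the bulk, the empirical ratio distribution converges almost surely to the Ginibre distribution in the thermodynamic limit. The proof has two steps. First, we show that extensive non-normality forces exponentially many exponentially small singular values. Second, we show that these singular values let an exponentially weak perturbation impose Ginibre correlations. Some restriction on the decay rate is necessary: for independent non-normal spins in random complex fields, fast decay gives a flat disorder-averaged distribution, outside an event of small probability. The hypothesis on the bulk holds for dephasing spin-chain Liouvillians, disordered bosons with gain and loss, and asymmetric exclusion processes. The boundary term breaks all symmetries and is not itself of Lindblad or Markov form.

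## I. Introduction

Open quantum systems, non-Hermitian Hamiltonians and classical Markov processes are governed by generators with complex spectra. Grobe, Haake and Sommers [1] conjectured that the levels of such a generator are uncorrelated when the dynamics is regular, and have the correlations of a Ginibre random matrix when it is chaotic.

Sá, Ribeiro and Prosen [2] introduced the complex spacing ratio, which tests this conjecture without unfolding the spectrum. In numerical studies of three families of many-body chains, they found a flat ratio distribution for integrable or localized models and a random-matrix distribution for generic ones; see also Ref. [3]. The ratio is now a standard diagnostic [4], and its distribution in Gaussian ensembles is well understood [5].

The assertion that generic chains have Ginibre statistics has remained numerical. Bulk universality is a theorem for matrices with independent entries, and for Gaussian perturbations of matrices that obey strong resolvent estimates [6–8]. To our knowledge, it has not been proved for any spin chain with fixed local dimension and exponentially decaying interactions.

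There are two obstacles. First, the eigenvalue density of a non-normal chain is generally unknown, and the required resolvent estimates are unavailable. Second, locality allows only an exponentially small fully random component, of order $n^{-c}$ for matrix dimension $n$. For Hermitian matrices with a regular density of states, such a component suffices when $c$ is small [9]. In the complex plane it need not: a diagonal matrix with two-dimensional spectrum remains localized under it [10].

In this paper we show that locality and non-normality together overcome both obstacles. The key result is that a single commutator condition gives a spin chain an exponentially deep pseudospectrum, of exponentially large multiplicity. This property survives the presence of a boundary term that is nonlocal on most of the chain. We deduce Ginibre ratio statistics without ever determining the eigenvalue density.

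The commutator condition is a many-body analogue of Hörmander's bracket condition, which governs semiclassical pseudospectra [11]. For one-dimensional semiclassical operators, weak noise leads to statistics built from Gaussian analytic functions rather than to Ginibre statistics [12]. Naves, Kvorning and Larson [13] observed numerically that non-normality lets very small perturbations produce Ginibre ratios in oscillator and lattice Lindbladians. Our random-matrix step adapts the method of Maltsev and Osman [7]. Our boundary term resembles those of the ultrametric and quantum sun models [14].

Section II states the results. Section III derives the main theorem, and Sec. IV applies it to the three families of Ref. [2]. Section V lists open problems. The appendices treat the pseudospectrum (A), Gaussian perturbations (B) and the regime of fast decay (C).

## II. Overview and main results

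Consider $L$ sites of dimension $d\ge2$, and put $n=d^L$. We write $\tau=n^{-1}\operatorname{tr}$, $|Y|^2=Y^\dagger Y$ and $\|Y\|_2^2=\tau(|Y|^2)$. The operator norm is $\|Y\|$.

If the eigenvalue $\lambda_k$ has nearest neighbor $\lambda_k^{\rm NN}$ and next-to-nearest neighbor $\lambda_k^{\rm NNN}$, its ratio is

$$z_k=\frac{\lambda_k^{\rm NN}-\lambda_k}{\lambda_k^{\rm NNN}-\lambda_k}.\tag{1}$$

The infinite Ginibre process is the determinantal point process with kernel

$$\mathcal K(\zeta,\zeta')=\pi^{-1}e^{\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2}.\tag{2}$$

We denote by $\varrho_{\rm Gin}$ the law of the ratio at a typical point of this process, that is, under its Palm measure.

The bulk consists of operators $h_x$, $x\ge1$, acting on sites $x,\dots,x+r-1$, with $\|h_x\|\le J_0$. We take them traceless, since shifts do not change (1). For an interval $I$, let $H_I$ be the sum of the terms that fit in $I$, and put $H=H_{[1,L]}$. We call the chain *extensively non-normal* if there are $\kappa,b_0>0$ such that

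$$\big\|[H_I,H_I^\dagger]\big\|_2^2\ \ge\ \kappa|I|\qquad\text{whenever }|I|\ge b_0.\tag{N}$$

We refer to $(d,r,J_0,\kappa,b_0)$ as the bulk constants.

For a translation-invariant chain, the left side of (N) is $\kappa_\infty|I|+O(1)$. Here $\kappa_\infty$ is a polynomial in the real and imaginary parts of the couplings, and it vanishes exactly when the chain is normal on long rings. Thus (N) holds for Lebesgue-almost every such chain.

Let $G_1,G_2,\dots$ be independent Ginibre matrices. The matrix $G_\ell$ acts on the first $\ell$ sites and has independent complex Gaussian entries of variance $d^{-\ell}$. Our generator is

$$X_L=H+B_L+\sum_{\ell=1}^L\epsilon_\ell G_\ell,\qquad \epsilon_\ell=\varepsilon e^{-a\ell}.\tag{3}$$

The operator $B_L$ is deterministic, bounded uniformly in $L$, and acts on the first $r$ and last $r$ sites. It can describe boundary driving or close the chain into a ring. Almost surely $\sup_\ell\|G_\ell\|<\infty$, so the sum in (3) is the truncation of one fixed operator, exponentially localized at the left end.

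**Theorem 1 (Ginibre statistics).** *Assume (N). There is $a_0>0$, depending only on the bulk constants, such that the following holds. For every $0<a<a_0$, every $\varepsilon>0$ and every bounded measurable $f$, almost surely*

$$\lim_{L\to\infty}\frac1n\sum_{k=1}^n f(z_k)=\int f\,d\varrho_{\rm Gin}.$$

In particular, the signatures $\langle|z|\rangle$ and $\langle\cos\arg z\rangle$ of a single realization converge to their Ginibre values. The mechanism is the following deterministic result.

**Theorem 2 (many-body pseudospectrum).** *Assume (N) and fix $\theta\in(0,1]$. There is $c>0$, depending only on $\theta$ and the bulk constants, such that the following holds for fixed $\beta\in(0,\frac12]$ and $K<\infty$ and all large $L$.*

*Let $|w|\le K\sqrt L$. Let $V$ act trivially on an interval of at least $\theta L$ sites and satisfy $\|V\|+\|[V,H^\dagger]\|\le K$. Then $H+V-w$ has at least $ne^{-\beta^2L}$ singular values smaller than $e^{-c\beta L}$.*

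The fraction of singular values has an exponent quadratic in $\beta$, while their size has an exponent linear in $\beta$. For small $\beta$ the second effect dominates, and the resolvent is exponentially large even in the normalized Hilbert–Schmidt norm.

The third result shows that Theorem 1 cannot hold for all decay rates.

**Theorem 3 (flat statistics).** *Let $d=2$, $B_L=0$, $0<\varepsilon\le1$ and $h_x=u_x(\sigma_x^z+\sigma_x^+)$. Let the $u_x$ be uniform on $1\le|u|\le2$, independent of each other and of the $G_\ell$. There are absolute constants $a_1,C$ such that, for $a\ge a_1$, there is an event $\Omega$ of probability at least $1-Ce^{-a/20}$ with*

$$\lim_{L\to\infty}\mathbb E\Big[\frac1n\sum_k f(z_k)\,\Big|\,\Omega\Big]=\frac1\pi\int_{|z|\le1}f\,d^2z$$

*for every continuous $f$.*

This chain satisfies (N) with nonrandom constants. It therefore has both regimes: Ginibre statistics for $a<a_0$, and flat statistics, in the stated sense, for $a\ge a_1$.

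Two comments are needed. First, the proof of Theorem 1 uses the longest term of (3), which is exponentially small but much larger than $n^{-1/2}$. The theorem says nothing about strictly finite-range generators.

Second, the proof only needs $\sum_\ell\ell\epsilon_\ell$ to stay bounded and $\epsilon_L\ge\varepsilon e^{-aL}$. It therefore also covers $H+B_L+e^{-aL}G_L$. If numerical errors are modeled by complex Gaussian noise, the number of digits must grow at least linearly in $L$ for any other ratio distribution to be visible.

## III. Analytical results: from the pseudospectrum to the ratio distribution

We deduce Theorem 1 from Theorem 2 and the following criterion, proved in Appendix B.

**Proposition 4.** *There is an absolute constant $\delta\in(0,\frac1{100})$ such that the following holds for large $n$. Let $A$ be an $n\times n$ matrix with $\|A\|\le n^\delta$, and let $n^{-\delta}\le t\le1$. Suppose that*

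$$t\,\tau\big[(|A-w|^2+n^{-2\delta})^{-1}\big]\ge2\tag{4}$$

*on a convex set $\mathcal U\subset\{|w|\le n^\delta\}$. Then there is a function $s:\mathcal U\to[n^{9/10},n^{11/10}]$, with $|\nabla\log s|\le n^{1/10}$, for which the correlation functions of $A+\sqrt t\,G$, with $G$ Ginibre, satisfy*

$$s^{-k}\rho_k\Big(w_0+\frac{\zeta_1}{\sqrt s},\dots,w_0+\frac{\zeta_k}{\sqrt s}\Big)=\det[\mathcal K(\zeta_i,\zeta_j)]_{i,j\le k}+O_k(n^{-1/10}).\tag{5}$$

*Here $s=s(w_0)$, $k$ is fixed, and the estimate is uniform in $A$, $t$, $w_0\in\mathcal U$ and $|\zeta_j|\le(\log n)^3$.*

### A. Terms of intermediate range

Put $\ell_0=\lfloor(1-\delta)L\rfloor$ and $t=\epsilon_L^2$. We split $X_L=A+\sqrt t\,G_L$, where

$$A=H+V+W,\qquad V=B_L+\sum_{\ell\le\ell_0}\epsilon_\ell G_\ell,\qquad W=\sum_{\ell_0<\ell<L}\epsilon_\ell G_\ell .$$

Since $\|[G_\ell,H^\dagger]\|\le2J_0\ell\|G_\ell\|$, Theorem 2 applies to $H+V$ with $\theta=\delta/2$. The term $W$ is much larger than the singular values that the theorem provides. The next lemma shows that the resolvent nevertheless stays large.

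**Lemma 5.** *Let a deterministic matrix $Y_0$ have at least $\mu n$ singular values smaller than $\eta$. For $y>0$, put $h=\tau[(|Y_0+W|^2+y)^{-1}]$ and $t_+=\sum_{\ell_0<\ell<L}\epsilon_\ell^2d^{L-\ell}$. Then*

$$\mu\le(2y+\eta^2)\,\mathbb Eh+2t_+y\,\mathbb Eh^2 .\tag{6}$$

*Proof.* Let $Y=Y_0+W$, $R=(Y^\dagger Y+y)^{-1}$ and $\tilde R=(YY^\dagger+y)^{-1}$. Let $P$ project onto the right singular vectors of $Y_0$ in question. Then

$$\tau(P)=y\,\tau(PR)+\tau(RY^\dagger Y_0P)+\tau(PRY^\dagger W).$$

The first term is at most $yh$. Since $\|RY^\dagger\|_2^2\le h$, the second has modulus at most $\eta\sqrt{h\,\tau(P)}\le\frac12\tau(P)+\frac12\eta^2h$.

For the third, write $W=\sum_ig_iW_i$ with independent standard complex Gaussians $g_i$. We have $\partial(RY^\dagger)/\partial\bar g_i=yRW_i^\dagger\tilde R$. Gaussian integration by parts gives

$$\mathbb E\,\tau(PRY^\dagger W)=y\,\mathbb E\,\tau(PRT),\qquad T=\sum_iW_i^\dagger\tilde RW_i=\sum_{\ell_0<\ell<L}\epsilon_\ell^2d^{-\ell}\,1\otimes\operatorname{tr}_{[1,\ell]}\tilde R .$$

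Each partial trace has norm at most $\operatorname{tr}\tilde R=nh$. Hence $\|T\|\le t_+h$ and $|\tau(PRT)|\le t_+h^2$. Adding the three bounds gives (6). ∎

Take $c$ from Theorem 2, and fix $\beta\in(0,\frac12]$ with

$$\beta<c,\qquad 3\beta^2<\delta\log d .$$

We will prove Theorem 1 with $a_0=\beta^2/2$.

Fix $K,\Gamma<\infty$. Condition on $G_1,\dots,G_{\ell_0}$, and assume that their norms are at most $\Gamma$. For $|w|\le K\sqrt L$, apply Lemma 5 with

$$Y_0=H+V-w,\qquad\mu=e^{-\beta^2L},\qquad\eta=e^{-c\beta L},\qquad y=n^{-2\delta}.$$

Here $t_+=O(n^\delta)$.

The variation of $h$ obeys $|dh|\le2y^{-3/2}\|dY\|_2$. As a function of the $g_i$, $h$ is therefore Lipschitz with constant $O(n^{3\delta}d^{-\ell_0})=O(n^{-1+4\delta})$. Gaussian concentration gives $\operatorname{Var}h\le1$ and $\mathbb P(|h-\mathbb Eh|>1)\le e^{-n}$ for large $L$.

If $\mathbb Eh\le e^{\beta^2L}$, then (6) would give

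$$e^{-\beta^2L}\le(2n^{-2\delta}+e^{-2c\beta L})e^{\beta^2L}+O(n^{-\delta})e^{2\beta^2L}.$$

This is false for large $L$, by the choice of $\beta$. Hence $\mathbb Eh>e^{\beta^2L}$.

Since $h$ is $2n^{3\delta}$-Lipschitz in $w$, a union bound over a net gives $h\ge e^{\beta^2L}-2$ for all $|w|\le K\sqrt L$, except with probability $e^{-n/2}$. For $a<a_0$ this implies (4). Also $n^{-\delta}\le t\le1$ for large $L$, and almost surely $\|A\|=O(L)$.

Apply the Borel–Cantelli lemma and let $\Gamma\to\infty$. We conclude that almost surely, for all large $L$, the hypotheses of Proposition 4 hold on the centered square $\mathcal U$ of side $K\sqrt L$. The event $\mathcal A_L$ that they hold is independent of $G_L$.

### B. Ratio distribution

It suffices to treat $0\le f\le1$. Fix $T>0$ and an odd integer $m$. For a point $x$ of a planar configuration, define

$$p(x)=\sum_{x',x''}f\Big(\frac{x'-x}{x''-x}\Big)\,\mathbf 1\{0<|x'-x|<|x''-x|\le T\}\sum_{j=0}^m(-1)^j\binom{\nu}{j}.$$

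The outer sum runs over points of the configuration, and $\nu$ counts the points other than $x,x'$ that are closer to $x$ than $x''$ is.

Ties between distances have probability zero, so the Bonferroni inequality gives $p(x)\le f(z(x))$. Let $\bar p$ be the Palm mean of $p$ in the Ginibre process. The correlation functions of that process are bounded by $\pi^{-k}$, so dominated convergence gives

$$\lim_{T\to\infty}\lim_{m\to\infty}\bar p=\int f\,d\varrho_{\rm Gin}.\tag{7}$$

Condition on $A$ in the event $\mathcal A_L$. Tile $\mathcal U$ by squares of side comparable to $n^{-1/4}$. On each of them, $s$ is constant up to a factor $1+o(1)$. Subdivide these into squares $Q$ whose side lies in $[L^2,2L^2]$ after rescaling by the value of $\sqrt s$ at the center of $Q$. With the spectrum rescaled in the same way, put

$$\Sigma_Q=\sum_{x\in Q}\big(p(x)-\bar p\big).$$

In the Ginibre process, $\Sigma_Q$ has mean zero by stationarity. Its variance is $O(L^4)$, because covariances between distant unit cells inherit the Gaussian decay of $\mathcal K$.

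The second moment of $\Sigma_Q$ is a finite sum of integrals of bounded functions against correlation functions, over sets of volume polynomial in $L$. By (5), it is also $O(L^4)$ for our spectrum. Likewise, the expected number of eigenvalues in $Q$ is at least a constant times $L^4$. There are therefore $O(n/L^4)$ squares, and

$$\mathbb E\Big[\mathbf 1_{\mathcal A_L}\frac1n\sum_Q|\Sigma_Q|\Big]=O(L^{-2}).$$

This is summable in $L$, so $n^{-1}\sum_Q\Sigma_Q\to0$ almost surely.

Schur's inequality gives $n^{-1}\sum_k|\lambda_k|^2\le\|X_L\|_2^2=O(L)$. The fraction of eigenvalues outside $\mathcal U$ is thus $O(K^{-2})$, and almost surely

$$\liminf_{L\to\infty}\frac1n\sum_kf(z_k)\ge\bar p-O(K^{-2}).$$

Let $K\to\infty$ and use (7). The same lower bound for $1-f$ gives the matching upper bound. This proves Theorem 1. ∎

## IV. Physical applications

Pauli strings are orthonormal for $\|\cdot\|_2$. To verify (N), it is enough to find in $[H_I,H_I^\dagger]$ one string per interior site whose coefficient is bounded away from zero.

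### A. Boundary-driven dissipative spin chains

Let $\mathsf H$ be the XXZ Hamiltonian with nearest-neighbor exchange $J$ and arbitrary next-to-nearest-neighbor XXZ couplings. With dephasing rate $\gamma$, the vectorized Liouvillian is a chain with $d=4$. Up to a constant and the boundary driving $B_L$, it equals $\mathcal D-i\mathcal H$, where

$$\mathcal H=\mathsf H\otimes1-1\otimes\mathsf H^{\mathsf T},\qquad\mathcal D=\gamma\sum_j\sigma_j^z\otimes\sigma_j^z .$$

Its commutator with its adjoint is $2i[\mathcal D,\mathcal H]$. This contains $\sigma_j^y\sigma_{j+1}^x\otimes\sigma_j^z$ with a coefficient of modulus $4\gamma|J|$. Theorems 1 and 2 therefore apply whenever $\gamma J\ne0$, including to the Bethe-ansatz integrable dephasing XX chain [15].

In this application the Gaussian term is a general superoperator, so $X_L$ is no longer of Lindblad form. Every $X_L$ does, however, occur in one symmetry sector of a true Lindbladian on a larger space.

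To see this, add a vacancy state to each site. For each term $h$ of (3), take the Hamiltonian $\operatorname{Re}h$ and the jump operator $[2(\|h\|-\operatorname{Im}h)]^{1/2}$. Extend both by zero to states with a vacancy in their support. On coherences $|\psi\rangle\langle\text{empty}|$ with $\psi$ free of vacancies, the resulting Liouvillian acts as $-iX_L$ plus a constant. Under the hypotheses of Theorem 1, this sector of dimension $d^L$ has Ginibre ratios.

### B. Disordered open system

The hard-core boson chain of Ref. [16] has hopping $J$, a nearest-neighbor interaction, bounded real disorder, and gain and loss $i\gamma\sum_j(-1)^jn_j$. A direct computation gives

$$[H,H^\dagger]=4iJ\gamma\sum_j(-1)^j\big(b_{j+1}^\dagger b_j-b_j^\dagger b_{j+1}\big),$$

which involves neither the disorder nor the interaction. For $J\gamma\ne0$, Theorem 1 holds at every disorder strength and for every disorder realization. The constant $a_0$ depends on the disorder strength. Thus the flat distribution reported in the localized regime cannot persist under the boundary term (3) with $a<a_0$, however small $\varepsilon$ is.

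### C. Classical stochastic process

Consider the exclusion process with rates $p_j$ and $q_j$ for right and left hops across the bond $(j,j+1)$. If $M$ is its generator, then $[M,M^\dagger]$ contains

$$\sigma_{j-1}^z(\sigma_j^-\sigma_{j+1}^++\sigma_j^+\sigma_{j+1}^-)$$

with a coefficient proportional to $(p_{j-1}+q_{j-1})(p_j-q_j)$. So (N) holds when the rates are bounded and $\inf_j|p_j-q_j|>0$. This covers both the homogeneous and the staggered asymmetric process. Theorem 2 concerns the Markov generator itself, and Theorem 1 concerns its complex perturbation (3).

## V. Conclusions and outlook

An extensively non-normal chain has Ginibre spacing ratios after almost every Gaussian boundary perturbation with a sufficiently slow exponential tail. This holds whether or not the bulk is integrable or disordered. The reason is that non-normality amplifies perturbations exponentially. In one model we also obtained flat statistics for fast decay, so the ratio distribution provably separates two regimes of the same many-body system.

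Several questions remain. Our $a_0$ is not optimized, and the regime between Theorems 1 and 3 is open. The method does not cover normal bulks, such as boundary-driven chains without dephasing. It also does not cover perturbations constrained to be real, stochastic or completely positive in the steady-state sector. Finally, Ginibre statistics for strictly finite-range generators remains a conjecture.

## Appendix A: PSEUDOSPECTRUM OF NON-NORMAL CHAINS

We prove Theorem 2. In a suitably tilted state, $H/\sqrt L$ behaves as a bosonic annihilation operator. Its vacuum gives approximate null vectors, and a weighted estimate makes them exponentially accurate. Write $C=[H,H^\dagger]$ and $C_I=[H_I,H_I^\dagger]$.

### 1. A tilted product state

We claim that, for a large fixed $b$, every interval $I\subset[1,L]$ of length $b$ supports a Hermitian operator $m$ with

$$\|m\|=1,\qquad\tau(m)=\tau(mH)=0,\qquad\tau(mC)\ge d^{-b/2}.\tag{A1}$$

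For $\xi\in\mathbb C$, put $F_\xi=\xi H_I+\bar\xi H_I^\dagger$. By cyclicity of the trace, $F_\xi$ is orthogonal to $C_I$. Since $[F_\xi,H_I^\dagger]=\xi C_I$,

$$|\xi|\,\|C_I\|_2^2=\big|\tau(F_\xi[H_I^\dagger,C_I])\big|\le\|F_\xi\|_2\,O(\sqrt b).$$

The last bound holds because $[H_I^\dagger,C_I]$ is a sum of $O(b)$ traceless local terms. By (N), $\|F_\xi\|_2$ is at least a constant times $|\xi|\sqrt b$.

Let $\mathcal E$ be the normalized partial trace onto $I$. Then $\mathcal EH=H_I+O(1)$ and $\mathcal EC=C_I+O(1)$, with errors independent of $b$. For some $c'>0$ and large $b$,

$$\|\mathcal EC-\mathcal E(\xi H+\bar\xi H^\dagger)\|_2\ge(1+|\xi|)\big(c'\sqrt b-O(1)\big)\ge1\qquad\text{for all }\xi.$$

Let $m'$ be the component of $\mathcal EC$ orthogonal to all the $\mathcal E(\xi H+\bar\xi H^\dagger)$, and put $m=m'/\|m'\|$. Then $\tau(mC)=\|m'\|_2^2/\|m'\|\ge d^{-b/2}$, which proves (A1).

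Place blocks of length $b$ inside the interval on which $V$ is trivial. Keep gaps of at least $2r$ sites between them and at both ends of that interval. The number of blocks can be taken between a positive multiple of $L$ and $L/2$. Let $m_i$ be the corresponding operators, and define

$$\rho=\prod_i(1+\beta m_i),\qquad\omega(\cdot)=\tau(\rho\,\cdot),\qquad S=\rho^{g/\beta},$$

$$\tilde H=S^{-1}HS,\qquad\tilde C=[\tilde H,\tilde H^\dagger].$$

The constant $g\in(0,1)$ is fixed below.

Each factor of $S^{\pm1}$ is $1+O(g)$, uniformly in $\beta\le\frac12$. The operators $H$, $\tilde H$ and $\tilde C$ are sums of bounded traceless terms of bounded range, each meeting at most one block. Therefore

$$\omega(\tilde H)=\omega(H)=\beta\sum_i\tau(m_iH)=0,\qquad\omega(\tilde C)=\beta\sum_i\big(\tau(m_iC)+O(g)\big).$$

Fix $g$ small, independently of $\beta$. Then

$$\omega(\tilde C)\ge2\gamma L,\qquad\gamma=c_1\beta,\tag{A2}$$

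with $c_1>0$ independent of $\beta$.

Put $Y=H+V-w$ and $\tilde Y=S^{-1}YS=\tilde H+V-w$. The supports of $V$ and $\tilde H-H$ are disjoint, so the hypothesis on $V$ gives

$$[\tilde Y,\tilde Y^\dagger]=\tilde C+O(1)\tag{A3}$$

in operator norm.

### 2. A subspace where the commutator is positive

There is $K_1$, independent of $\beta$, such that for all real $\lambda$

$$\tau\big(e^{\log\rho-\lambda\tilde C}\big)\le e^{-\lambda\omega(\tilde C)+K_1\lambda^2L}.\tag{A4}$$

To prove this, split $\tilde C=\sum_{j=1}^qT_j$ with $q$ bounded. Choose each $T_j$ to be a sum of Hermitian terms supported on disjoint unions of whole blocks and sites. These terms commute and are independent under $\omega$.

By convexity of $\log\operatorname{tr}\exp$ and the Golden–Thompson inequality, the logarithm of the left side of (A4) is at most $q^{-1}\sum_j\log\omega(e^{-q\lambda T_j})$. Hoeffding's lemma now gives (A4).

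Put $D=\omega(\log\rho)$. Since $(1+x)\log(1+x)\le x+x^2$, we have $D\le\beta^2L/2$. Define

$$\nu=\frac{\gamma^2}{8K_1},\qquad\chi=\mathbf 1\{\log\rho\ge D-\nu L\}.$$

Let $\mathcal N\subset\operatorname{Ran}\chi$ be the spectral subspace on which the compression of $\tilde C$ to $\operatorname{Ran}\chi$ is smaller than $\gamma L$.

For $\lambda>0$, the quadratic form of $\log\rho-\lambda\tilde C$ on $\mathcal N$ is at least $D-\nu L-\lambda\gamma L$. Take $\lambda=\gamma/(2K_1)$. The min–max principle, (A2) and (A4) give

$$\frac{\dim\mathcal N}{n}\le e^{-D+\nu L-\lambda\gamma L+K_1\lambda^2L}=e^{-D-\nu L}.\tag{A5}$$

Let $\chi'$ project onto $\operatorname{Ran}\chi\ominus\mathcal N$. Since $\tilde Y\tilde Y^\dagger\ge[\tilde Y,\tilde Y^\dagger]$, Eq. (A3) gives

$$\chi'\tilde Y\tilde Y^\dagger\chi'\ge\tfrac12\gamma L\,\chi'\tag{A6}$$

for large $L$. Thus every nonzero singular value of $\chi'\tilde Y$ is at least $\sqrt{\gamma L/2}$.

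### 3. The bosonic vacuum

Suppose that the theorem fails along a sequence of triples $(L,w,V)$. Pass to a subsequence along which $w/\sqrt L$ converges, as do all second moments of $\tilde H/\sqrt L$ and $\tilde H^\dagger/\sqrt L$ under $\omega$.

All joint moments then converge to the values given by Wick's rule, as in the quantum central limit theorem [17]. Indeed, expand a moment in centered local terms. A product containing an isolated term has mean zero. Products containing a connected cluster of three or more terms contribute $O(L^{-1/2})$. Only pairings remain.

The limiting two-point function is positive, and its commutator is $c_\infty=\lim\omega(\tilde C)/L>0$. The limiting moments are therefore those of $\sqrt{c_\infty}\,\hat a$ in a Gaussian state of one boson, with $[\hat a,\hat a^\dagger]=1$.

Consequently, the moments of $|\tilde H-w|^2/L$ converge to those of $c_\infty\hat a^\dagger\hat a$ in a displaced Gaussian state. That distribution has an exponential tail, so its moments determine it. It has an atom of mass $p>0$ at zero, because the Husimi function of a Gaussian state is strictly positive. Hence, for every $\epsilon>0$,

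$$\liminf\,\omega(P_\epsilon)\ge p,\qquad P_\epsilon=\mathbf 1\{|\tilde H-w|^2<\epsilon L\}.$$

Let $\Pi'$ project onto $\ker\chi'\tilde Y$. By (A6),

$$\|(1-\Pi')P_\epsilon\|\le\frac{\sqrt{\epsilon L}+K}{\sqrt{\gamma L/2}} .$$

Moreover, $\Pi'\ge\Pi'P_\epsilon\Pi'\ge P_\epsilon-2\|(1-\Pi')P_\epsilon\|$. Letting $L\to\infty$ and then $\epsilon\to0$, we obtain

$$\liminf\,\omega(\Pi')\ge p.\tag{A7}$$

### 4. Counting singular values

Let $\Theta=\mathbf 1\{|\log\rho-D|\le L^{2/3}\}$. Chebyshev's inequality gives $\omega(\Theta)\to1$. Also $\tau(\Theta)\le e^{-D+L^{2/3}}$, because $\tau(\rho)=1$. From (A7),

$$\tau(\Theta\Pi')\ge\tfrac p2\,e^{-D-L^{2/3}}$$

for large $L$.

Let $\Pi$ project onto $\ker\chi\tilde Y$. This is a subspace of $\ker\chi'\tilde Y$ of codimension at most $\dim\mathcal N$. By (A5), $\tau(\Theta\Pi)\ge e^{-D-2L^{2/3}}$ for large $L$.

The positive contraction $\Pi\Theta\Pi$ has rank at most $ne^{-D+L^{2/3}}$. It therefore has at least

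$$\tfrac12ne^{-D-2L^{2/3}}\ge ne^{-\beta^2L}$$

eigenvalues that are at least $\frac12e^{-3L^{2/3}}$.

Let $v$ be a unit vector in the span of the corresponding eigenvectors. Then $\chi\tilde Yv=0$ and $\|\Theta v\|^2\ge\frac12e^{-3L^{2/3}}$. Since $S$, $\chi$ and $\Theta$ are functions of $\rho$,

$$\|Sv\|\ge e^{gD/\beta-O(L^{2/3})},\qquad\|YSv\|=\|S(1-\chi)\tilde Yv\|\le O(L)\,e^{g(D-\nu L)/\beta}.$$

Set $c=gc_1^2/(16K_1)$, so that $g\nu/\beta=2c\beta$. For large $L$, we get $\|Yv'\|<e^{-c\beta L}\|v'\|$ for all nonzero $v'$ in a subspace of dimension at least $ne^{-\beta^2L}$. This contradicts the choice of the sequence and proves Theorem 2. ∎

## Appendix B: DEFORMED GINIBRE ENSEMBLES

We prove Proposition 4. The exact formulas and the strategy come from Ref. [7]. We give the asymptotic analysis because the resolvent assumptions made there are not available in our setting.

Write $x\prec x'$, or $x=O_\prec(x')$, if $|x|\le C_kn^{C\delta}x'$ with $C$ absolute. We choose $\delta$ so that each of the finitely many exponents $C\delta$ below is less than $1/100$. The symbol $c_k$ denotes positive constants depending only on $k$.

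### 1. The local scale

Put $\sigma^2=t/n$. Let $B$ be $A$, or its compression to a subspace of codimension at most $k$. For $|w-w_0|\prec n^{-1/2}$, put

$$Y=B-w,\qquad R=(Y^\dagger Y+y)^{-1},\qquad\tilde R=(YY^\dagger+y)^{-1},$$

$$\phi_B(w,y)=\log\det(Y^\dagger Y+y)-y/\sigma^2,\qquad\psi_B(w)=\max_{y\ge0}e^{\phi_B(w,y)}.$$

Differentiation gives $\phi_y=\operatorname{tr}R-\sigma^{-2}$ and

$$\phi_{w\bar w}=y\operatorname{tr}R\tilde R=:\alpha_0,\qquad\phi_{y\bar w}=\operatorname{tr}R^2Y=:\alpha_1,\qquad-\phi_{yy}=\operatorname{tr}R^2=:\alpha_2 .$$

For $n^{-2\delta}/2\le y\le2$, the norms of $R^{\pm1}$ and $\tilde R^{\pm1}$ are $O_\prec(1)$. Hence all derivatives of $\phi$ of orders one to three are $O_\prec(n)$, and $n\prec\alpha_0,\alpha_2$. A compression changes these derivatives by $O_\prec(1)$, because it changes each resolvent by a matrix of bounded rank.

By (4), the maximizer $y$ lies in $[n^{-2\delta},1]$, and it satisfies $\sigma^2\operatorname{tr}R=1$. From now on the $\alpha_i$ are evaluated there. As $B$ and $w$ vary in the stated range, the maximizer changes by $O_\prec(n^{-1/2})$ and the $\alpha_i$ by $O_\prec(n^{1/2})$.

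For $B=A$ and $w=w_0$, define

$$s=\alpha_0+|\alpha_1|^2/\alpha_2 .$$

Then $n\prec s\prec n$, and implicit differentiation gives $|\nabla s|\prec n$. These are the stated bounds on $s$.

### 2. Partial Schur decomposition

Put $w_j=w_0+\zeta_j/\sqrt s$, $n_j=n-j+1$ and $A_0=A$. Given a unit vector $v_j\in\mathbb C^{n_j}$, let $A_j$ be the compression of $A_{j-1}$ to $v_j^\perp$. For every matrix $A$, one has [7, Sec. 5]

$$\rho_k(w_1,\dots,w_k)=|\Delta(w)|^2\int F(A_k)\prod_{j=1}^k\frac{e^{-\|(A_{j-1}-w_j)v_j\|^2/\sigma^2}}{\pi\,(n_j-1)!\,\sigma^{2n_j}}\,dv_j .\tag{B1}$$

Here $\Delta$ is the Vandermonde determinant, $dv_j$ is the uniform probability measure on the sphere, and

$$F(B)=\mathbb E\prod_{j=1}^k|\det(B+G'-w_j)|^2,$$

where $G'$ has independent complex Gaussian entries of variance $\sigma^2$.

Consider one sphere integral, with $B=A_{j-1}$ and $w=w_j$. Let $g$ be a complex Gaussian vector of covariance $\sigma^2R$, and let $p$ be the density of $\|g\|^2$ at $1$. In polar coordinates, the $j$th measure in (B1) is $p/(\pi\psi_B(w))$ times the law of $g$ conditioned on $\|g\|=1$.

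The variable $\|g\|^2$ is a sum of independent exponential variables. Their means add up to $1$, and each is comparable to $1/n$ within a factor $O_\prec(1)$. Fourier inversion gives the local central limit estimate

$$p=(2\pi\sigma^4\alpha_2)^{-1/2}\big(1+O_\prec(n^{-1/2})\big).\tag{B2}$$

Under the conditioned law, every fixed matrix $T$ with $\|T\|\prec1$ satisfies

$$v^\dagger Tv=\sigma^2\operatorname{tr}(TR)+O(n^{-1/3})\tag{B3}$$

except with probability $e^{-n^{1/7}}$. To check this, take $T$ Hermitian and tilt the Gaussian by $\exp[\pm\sqrt n\,(g^\dagger Tg-\sigma^2\operatorname{tr}TR)]$. The tilt has mean $e^{O_\prec(1)}$, and under the tilted Gaussian the density of $\|g\|^2$ is $O_\prec(n)$. By (B2), the conditional mean of the tilt is also $e^{O_\prec(1)}$. Markov's inequality gives (B3).

We next compare $\psi_B$ with $\psi_{B'}$, where $B'$ is the compression to $v^\perp$. We have

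$$\begin{pmatrix}\sqrt y&Y\\-Y^\dagger&\sqrt y\end{pmatrix}^{-1}=\begin{pmatrix}\sqrt y\,\tilde R&-YR\\RY^\dagger&\sqrt y\,R\end{pmatrix}.$$

Jacobi's identity for complementary minors gives $\phi_{B'}=\phi_B+\log D_v$, where

$$D_v=y\,(v^\dagger\tilde Rv)(v^\dagger Rv)+|v^\dagger YRv|^2 .$$

For every unit $v$, the quantities $D_v^{\pm1}$ and $\partial_y\log D_v$ are $O_\prec(1)$. Hence $\psi_{B'}/\psi_B=D_v(1+O_\prec(n^{-1}))$. Using (B3), we find for each $i\le k$

$$\frac{\psi_{B'}(w_i)}{\psi_B(w_i)}=\sigma^4\alpha_2\,s\,\big(1+O_\prec(n^{-1/3})\big).\tag{B4}$$

This fails only with probability $O(e^{-n^{1/7}})$, and the ratio is always $O_\prec(1)$.

### 3. Characteristic polynomials

Let $B=A_k$, $Y=B-w_0$ and $Z=\operatorname{diag}(w_j-w_0)$, so that $\|Z\|\prec n^{-1/2}$. We use the duality formula [7, 18]

$$F(B)=\int_{\mathbb C^{k\times k}}\frac{dQ}{(\pi\sigma^2)^{k^2}}\,e^{-\operatorname{tr}QQ^\dagger/\sigma^2}\det\begin{pmatrix}Q&Y-Z\\-(Y-Z)^\dagger&Q^\dagger\end{pmatrix},\tag{B5}$$

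where $Q$ and $Z$ act on $\mathbb C^k$, and $Y$ acts on the other tensor factor. Let $y_0$ maximize $\phi_B(w_0,\cdot)$, and put $\Sigma=QQ^\dagger-y_0$.

*Large $\Sigma$.* Let $q_j$ and $\eta_i$ be the singular values of $Q$ and $Y$. At $Z=0$, the block matrix has singular values $(q_j^2+\eta_i^2)^{1/2}$, each twice. Using $(x+\epsilon)^2\le(x^2+\epsilon)(1+\epsilon)$ with $\epsilon=\|Z\|$, we bound the modulus of the exponential times the determinant by

$$\exp\Big[\sum_j\phi_B(w_0,q_j^2+\|Z\|)+O_\prec(n^{1/2})\Big].$$

Concavity gives $\phi_B(w_0,y_0+x)\le\phi_B(w_0,y_0)-n^{1-C\delta}\min(x^2,|x|)$. Also $\psi_B(w_j)=\psi_B(w_0)e^{O_\prec(n^{1/2})}$. The region $\|\Sigma\|\ge n^{-1/5}$ therefore contributes at most $e^{-\sqrt n}\prod_j\psi_B(w_j)$.

*Small $\Sigma$.* Write $Q=PU$ with $P\ge0$ and $U$ unitary. Then $dQ=c_k\,d\Sigma\,dU$. With $Z'=UZU^\dagger$, the determinant in (B5) equals

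$$\det\begin{pmatrix}P&Y-Z\\-(Y-Z')^\dagger&P\end{pmatrix}.$$

Expand its logarithm about $P=\sqrt{y_0}$ and $Z=Z'=0$. The unperturbed matrix is the identity on the factor $\mathbb C^k$. To second order, the expansion is therefore that of the scalar case, with traces inserted.

Including the Gaussian weight and using $\phi_y=0$, we obtain the exponent

$$E_0+\alpha_0\operatorname{tr}ZZ'^\dagger+\operatorname{tr}\Sigma(\bar\alpha_1Z+\alpha_1Z'^\dagger)-\tfrac12\alpha_2\operatorname{tr}\Sigma^2+O_\prec\big(n(\|\Sigma\|+\|Z\|)^3\big),\tag{B6}$$

where $E_0=k\phi+2\operatorname{Re}\operatorname{tr}(\phi_wZ+\frac12\phi_{ww}Z^2)$. Maximizing the scalar expansion over $y$ gives, with $N=\bar\alpha_1Z+\alpha_1Z^\dagger$,

$$\sum_j\log\psi_B(w_j)=E_0+\alpha_0\operatorname{tr}ZZ^\dagger+\frac{\operatorname{tr}N^2}{2\alpha_2}+O_\prec(n^{-1/2}).\tag{B7}$$

For $n^{-2/5}\le\|\Sigma\|\le n^{-1/5}$, the negative quadratic term in (B6) dominates, and the relative contribution is smaller than any power of $n$. For $\|\Sigma\|\le n^{-2/5}$, the remainder in (B6) is $O_\prec(n^{-1/5})$.

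To control the effect of this remainder, we bound the integral of the modulus. The real part of the term linear in $\Sigma$ is $\frac12\operatorname{tr}\Sigma(N+UNU^\dagger)$, and $\operatorname{Re}\operatorname{tr}ZZ'^\dagger\le\operatorname{tr}ZZ^\dagger$. By (B7), the modulus integrates over $\Sigma$ to at most $c_k\alpha_2^{-k^2/2}\prod_j\psi_B(w_j)$.

Performing the Gaussian integral over $\Sigma$ now gives

$$F(B)=c_k(\sigma^4\alpha_2)^{-k^2/2}\prod_j\psi_B(w_j)\Big[\int e^{s\operatorname{tr}(ZUZ^\dagger U^\dagger-ZZ^\dagger)}dU+O_\prec(n^{-1/5})\Big].\tag{B8}$$

By the Harish-Chandra–Itzykson–Zuber formula [19], the unitary integral equals $c_k\det[\mathcal K(\zeta_i,\zeta_j)]/|\Delta(\zeta)|^2$.

### 4. Correlation functions

Insert (B2) and (B8) into (B1). The product $\prod_j\psi_{A_k}(w_j)/\psi_{A_{j-1}}(w_j)$ consists of $k(k+1)/2$ ratios of the form (B4). The exceptional events are negligible, since these ratios are always polynomially bounded.

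The total power of $\sigma^4\alpha_2$ is $-k/2-k^2/2+k(k+1)/2=0$. Moreover, $|\Delta(w)|^2=s^{-k(k-1)/2}|\Delta(\zeta)|^2$ and $|\Delta(\zeta)|^2\prec1$. Hence

$$\rho_k=c_k\,s^k\Big(\det[\mathcal K(\zeta_i,\zeta_j)]+O_\prec(n^{-1/5})\Big).$$

The case $A=0$, $t=1$, $w_0=0$ satisfies the hypotheses and has $s=n$. It is the Ginibre ensemble itself, so $c_k=1$. This proves Proposition 4. ∎

## Appendix C: FAST DECAY AND UNCORRELATED LEVELS

We prove Theorem 3. The first step is an iterative diagonalization of the kind used for the quantum sun model [20]. The second follows the moment method for random subset sums [21].

### 1. Removing the long terms

Put $q=e^{-a/40}$, and assume $q\le10^{-3}$. Set $X_0=0$. Let $\Omega_\ell$ be the event that, for every $j\le\ell$,

$$\|\epsilon_jG_j\|\le q^{20j},\qquad|\lambda-\lambda'-2u_j|\ge2q^j\quad\text{for all eigenvalues }\lambda,\lambda'\text{ of }X_{j-1}.$$

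The two conditions fail with probabilities $O(q^{20j})$ and $O(4^jq^{2j})$. Thus $\Omega=\bigcap_\ell\Omega_\ell$ has probability $1-O(q^2)$.

We claim that, on $\Omega_j$, the eigenvalues of $X_j$ are separated by at least $q^j$, and the norms of its spectral projectors add up to at most $6^j$.

Assume this for $j-1$. The operator $X_{j-1}+h_j$ has eigenvalues $\lambda\pm u_j$, separated by at least $2q^j$. Each projector of $\sigma^z+\sigma^+$ has norm $\sqrt5/2$, so the projector norms of $X_{j-1}+h_j$ add up to at most $6^j/2$. On circles of radius $q^j/2$ about its eigenvalues, its resolvent has norm at most $(6/q)^j$.

Now add $\epsilon_jG_j$. By the Neumann series, each circle still encloses one eigenvalue, and each projector changes by at most $1$. Since $6^j/2+2^j\le6^j$, the claim follows.

Let $\ell$ be the least integer with $q^\ell\le2^{-L/4}$, and put $m=L-\ell$. Then $m\ge L/2$ for large $L$. Define

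$$X^0=X_\ell+\sum_{\ell<x\le L}h_x .$$

On $\Omega$, we have $\|X_L-X^0\|\le2^{-5L}$, and the projector norms of $X^0$ add up to at most $6^L$. Along the segment joining $X^0$ to $X_L$, every eigenvalue stays within $6^L2^{-5L}$ of the spectrum of $X^0$. The two spectra can therefore be matched within distance

$$2n\,6^L2^{-5L}=2(3/8)^L=o\big(\sqrt{m/n}\big).\tag{C1}$$

Since $\mathbb P(\Omega_\ell\setminus\Omega)\to0$, it remains to study $X^0$ conditionally on $X_\ell$ in the event $\Omega_\ell$.

### 2. Ratio distribution

Choose a reference eigenvalue of $X^0$. By the symmetries $u_x\mapsto-u_x$, we may take it to be $\lambda-\sum_{x>\ell}u_x$, with $\lambda$ an eigenvalue of $X_\ell$. By Schur's inequality, $|\lambda|\le K\sqrt L$ except for a fraction $O(K^{-2})$ of the choices, and we assume this bound.

The other eigenvalues are displaced from the reference by

$$\lambda'-\lambda+2u_S,\qquad u_S=\sum_{x\in S}u_x,\qquad S\subset\{\ell+1,\dots,L\}.$$

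Rescale these displacements by $\sqrt{n/m}$, and consider the $k$th factorial moment measure on a bounded set. Since $q^\ell\gg\sqrt{m/n}$, only distinct nonempty sets $S_1,\dots,S_k$ contribute. Regard their indicators as the rows of a $k\times m$ matrix. There are three cases.

*Rank $j<k$.* Choose $j$ basis rows. Their columns cannot take all $2^j$ binary values. Otherwise each remaining row would define a linear function from $\{0,1\}^j$ to $\{0,1\}$, and would be zero or equal to a basis row. There are therefore $O_k((2^j-1)^m)$ such matrices.

The eigenvalues $\lambda'$ attached to the basis rows determine the others, by the linear relations and the gap $q^\ell$. The basis points fall in the bounded set with probability $O((m/n)^j)$. The total contribution is $O(m^j(1-2^{-j})^m)\to0$.

*Rank $k$, unbalanced.* Suppose that the count of some column pattern differs from $2^{-k}m$ by more than $m^{2/3}$. Such matrices form a fraction $O(e^{-m^{1/3}})$ of all matrices. The joint density of the $u_{S_i}$ is bounded, because some $k\times k$ minor is a nonzero integer. The contribution is $O(m^ke^{-m^{1/3}})\to0$.

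*Balanced.* Apply the local central limit theorem within each class of equal columns. The joint density of $(2u_{S_i}/\sqrt m)_{i\le k}$ converges uniformly to that of $(\xi+\xi_i)_{i\le k}$. Here $\xi,\xi_1,\dots,\xi_k$ are independent complex Gaussians of variance $\mathbb E|u_x|^2$, with density $\varphi$.

Summing over the $\lambda'$, we find that the factorial moment measure is, up to $o(1)$, equal to $\mathbb E\Lambda^k$ times Lebesgue measure, where

$$\Lambda=2^{-\ell}\sum_{\lambda'}\varphi\Big(\frac{\lambda-\lambda'}{\sqrt m}-\xi\Big).$$

The variable $\Lambda$ is bounded. By Schur's inequality and the bound on $\lambda$, it is also bounded away from zero in probability. Every subsequential limit of the rescaled displacements is thus a homogeneous Poisson process with a random, strictly positive intensity.

In such a process, given the second-nearest point to the origin, the nearest point is uniform in the corresponding disc. The ratio is therefore uniform on the unit disc, whatever the intensity. It is almost surely a continuous function of the configuration, so the displacement (C1) does not affect the limit.

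The argument holds along every sequence of admissible $X_\ell$ and $\lambda$. Averaging over them and letting $K\to\infty$ proves Theorem 3. ∎
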